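# Optimal quantum networks from a determinant: an elementary proof of the Chiribella–Ebler duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Chiribella and Ebler that equates the best score of a finite-dimensional quantum network, for a positive performance operator, with a max relative entropy. The proof maximizes a weighted determinant and takes one derivative, which yields a formula for the dual operator. It uses neither semidefinite programming duality nor a separation theorem. The general version of the theorem is obtained under its original hypotheses: the program is feasible, and its dual affine space contains a strictly positive operator. The formulas for causal and non-causal networks follow by linear algebra. We also show that the minimization over dual combs, originally stated without a sign condition, can fail for a non-positive performance operator unless that operator is first shifted.

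## 1. Introduction

Many problems in quantum information ask for the best way to act over several time steps. A prover answers a verifier, a circuit calls an unknown gate, or an experimenter probes a process adaptively. In the framework of quantum combs [1, 2], such a strategy is a positive operator $C$ obeying linear constraints, and its score is $\operatorname{Tr}[\Omega C]$ for a performance operator $\Omega$. Any particular network gives a lower bound on the best score. A proof of optimality also needs a matching upper bound.

Chiribella and Ebler [3] showed that, in finite dimensions and for $\Omega\ge0$, one kind of upper bound always suffices. The best score is the least $\lambda$ such that $\Omega\le\lambda\Gamma$ for some dual comb $\Gamma$, and its logarithm is therefore a max relative entropy. They derive this result, their Theorem 2, from a general statement on semidefinite programs, their Theorem 1, which also covers networks without a definite causal order.

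The proofs known to us of these and closely related formulas all obtain $\Gamma$ from a duality theorem of convex analysis. Gutoski and Watrous [1] use polar sets, and Jenčová [4] uses dual cones and base norms. Gutoski [5], Chiribella [6], and Chiribella and Ebler [3] use strong duality for semidefinite programs, as do later treatments of channel discrimination [7, 8].

In this paper we construct the dual operator directly. Among the Hermitian operators $X$ that obey the linear constraints and satisfy $I+mX\ge0$, let $X_m$ maximize
$$
e^{m\operatorname{Tr}[\Omega X]}\det(I+mX).
$$
The vanishing of the derivative says that the operator
$$
\Omega+(I+mX_m)^{-1}
$$
gives the same score to every network. This operator dominates $\Omega$, and the common score tends to the optimum as $m\to\infty$. These observations prove the general theorem, and a short induction then identifies the dual combs. The determinant is borrowed from the barrier methods of optimization [9–11]. Our contribution is to show that it gives the whole theorem, including the degenerate cases, without setting up a dual program.

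One statement in Ref. [3] needs a correction. The minimization over dual combs is stated there without a sign condition on $\Omega$, and a qubit example shows that it is false in that generality. We prove it for every positive $\Omega$, and for every Hermitian $\Omega$ after a shift. The general theorem is proved exactly as stated in Ref. [3].

Section 2 fixes the description of causal networks. Section 3 presents the general theorem and the construction, and compares the argument with earlier ones. Sections 4 and 5 treat causal and non-causal networks, and Section 6 concludes. The appendices contain the proofs of the two theorems.

## 2. Causal networks and their combs

### 2.1. Notation

All Hilbert spaces are finite-dimensional. We write $\mathsf{Herm}(\mathcal H)$ for the real vector space of Hermitian operators on $\mathcal H$, with inner product $\langle A,B\rangle=\operatorname{Tr}[AB]$. "Positive" means positive semidefinite, and "strictly positive" means positive definite.

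For a set $\mathsf S\subseteq\mathsf{Herm}(\mathcal H)$, we denote by $\mathsf S_+$ the set of its positive elements. The *dual affine space* of $\mathsf S$ is
$$
\overline{\mathsf S}:=\{\Gamma\in\mathsf{Herm}(\mathcal H)\mid\langle\Gamma,X\rangle=1\ \text{ for all }X\in\mathsf S\},
$$
and $\overline{\mathsf S}_+$ is the set of positive elements of $\overline{\mathsf S}$.

### 2.2. Combs and dual combs

An $N$-step *causal network* is a sequence of $N$ quantum channels joined by internal memories. At step $n$ it receives a system $A_n^{\rm in}$ and emits a system $A_n^{\rm out}$.

A *dual network* plays the other side of this exchange. It prepares $A_1^{\rm in}$ together with a memory, turns each $A_n^{\rm out}$ with $n<N$ into $A_{n+1}^{\rm in}$ by a channel with memory, and discards $A_N^{\rm out}$.

Put $\mathcal H_n:=\bigotimes_{j=1}^n(\mathcal H_j^{\rm out}\otimes\mathcal H_j^{\rm in})$. Let $d_{\rm in}$ and $d_{\rm out}$ be the products of all the input and of all the output dimensions. Define affine subspaces of $\mathsf{Herm}(\mathcal H_n)$ by $\mathsf S_0=\mathsf T_0=\{1\}$ and
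$$
\mathsf S_n:=\{X\mid\operatorname{Tr}_{A_n^{\rm out}}X=I_{A_n^{\rm in}}\otimes X'\ \text{ for some }X'\in\mathsf S_{n-1}\},\tag{1}
$$
$$
\mathsf T_n:=\{I_{A_n^{\rm out}}\otimes G\mid\operatorname{Tr}_{A_n^{\rm in}}G\in\mathsf T_{n-1}\}.\tag{2}
$$
The sets of *combs* and *dual combs* are
$$
\mathsf{Comb}:=(\mathsf S_N)_+,\qquad\mathsf{DualComb}:=(\mathsf T_N)_+ .
$$
Unfolding the recursions gives the usual lists of constraints. The intermediate operators of a comb or dual comb are automatically positive, being positive multiples of its partial traces. The physical meaning of the two sets is standard.

**Proposition 1** ([1, 2]). *The Choi operators of causal networks are exactly the elements of $\mathsf{Comb}$. The Choi operators of dual networks are exactly the elements of $\mathsf{DualComb}$.*

This proposition serves only to translate between circuits and operators. Its usual proof is recalled in Appendix C.

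## 3. Semidefinite programs and the max relative entropy

### 3.1. The general theorem

A semidefinite program $(\phi,A,B)$ consists of a linear map $\phi:\mathsf{Herm}(\mathcal X)\to\mathsf{Herm}(\mathcal Y)$ and Hermitian operators $A$ on $\mathcal X$ and $B$ on $\mathcal Y$. Its affine space and its value are
$$
\mathsf S:=\{X\in\mathsf{Herm}(\mathcal X)\mid\phi(X)=B\},\qquad\omega:=\sup_{X\in\mathsf S_+}\langle A,X\rangle .
$$
Every affine subspace of $\mathsf{Herm}(\mathcal X)$ arises in this way.

The *max relative entropy* [12] of two positive operators is
$$
D_{\max}(A\|\Gamma):=\log_2\inf\{\lambda>0\mid\lambda\Gamma\ge A\}.
$$
For a set $\mathsf P$ of positive operators, $D_{\max}(A\|\mathsf P)$ is the infimum over $\Gamma\in\mathsf P$. We use the conventions $\log_20=\sup\emptyset=-\infty$. The infimum or minimum of a set of real numbers is read as $+\infty$ if the set is empty, and as $-\infty$ if it is unbounded below.

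**Theorem 1** ([3, Theorem 1]). *Every semidefinite program $(\phi,A,B)$ satisfies*
$$
\omega\le\inf_{\Gamma\in\overline{\mathsf S}}\ \min\{\lambda\in\mathbb R\mid\lambda\Gamma\ge A\}.\tag{3}
$$
*Suppose that $\mathsf S_+$ is nonempty and that $\overline{\mathsf S}$ contains a strictly positive operator. Then (3) is an equality. If moreover $A\ge0$, then*
$$
\omega=2^{D_{\max}(A\|\overline{\mathsf S}_+)}.\tag{4}
$$

### 3.2. From a determinant to the dual operator

Inequality (3) is immediate. The difficulty is to find an operator above $A$ whose inner product with the elements of $\mathsf S$ is constant and close to $\omega$. The following lemma supplies one.

**Lemma 1.** *Suppose that $\mathsf S_+$ is nonempty and that $\overline{\mathsf S}$ contains a strictly positive operator. Then $\omega$ is finite and attained. For each integer $m\ge1$, the function*
$$
f_m(X):=e^{m\langle A,X\rangle}\det(I+mX)
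$$
*has a maximizer $X_m$ on $\mathsf K_m:=\{X\in\mathsf S\mid I+mX\ge0\}$, and $I+mX_m$ is strictly positive. For the operator*
$$
Y_m:=A+(I+mX_m)^{-1},\tag{5}
$$
*the number $\lambda_m:=\langle Y_m,X\rangle$ is the same for all $X\in\mathsf S$. Finally, $\lambda_m>\omega$ and $\lambda_m\to\omega$.*

Theorem 1 follows by taking $\Gamma=Y_m/\lambda_m$ for large $m$. The lemma and the theorem are proved in Appendix A.

### 3.3. Relation to earlier proofs

The proof in Ref. [3] first rewrites the constraints, using $\mathsf S=\overline{\overline{\mathsf S}}$ and an affine basis of $\overline{\mathsf S}$. It then forms the dual program and invokes Slater's theorem. Finally, it perturbs the multipliers whose sum vanishes and discusses the sign of $\lambda$. Jenčová [4, Corollary 3] had earlier obtained (4), when both affine spaces contain strictly positive operators, from a duality between two norms. Both routes rest on the separation of convex sets, which can also be applied directly to $\lambda\overline{\mathsf S}-A$ and the cone of strictly positive operators.

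Appendix A needs none of these steps. Its tools are compactness, the vanishing of a derivative at an interior maximum, and the expansion $\det(I+tH)=1+t\operatorname{Tr}H+O(t^2)$. Even the concavity of $\log\det$ is not used. The proof is about as long as the reduction to Slater's theorem in Ref. [3], but leaves no duality theorem to be proved. The saving arises because stationarity on $\mathsf S$ is, up to a scalar, the very definition of membership in $\overline{\mathsf S}$.

The ingredients of the construction are classical. It is a basic fact about interior-point methods that stationary points of a logarithmic barrier give dual feasible points [9], [10, Sections 11.2 and 11.6]. The replacement of $\det X$ by $\det(I+mX)$ is a matrix form of Polyak's modified barrier [11]. Here it allows $\mathsf S_+$ to consist entirely of singular operators, as Theorem 1 requires. The idea of proving that multipliers exist by way of a sequence of penalized problems appears in McShane's proof of the Lagrange multiplier rule [13].

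## 4. The optimal causal network

### 4.1. Dual combs as upper bounds

To apply Theorem 1 to combs, we need their dual affine space.

**Lemma 2.** *For every $n$, one has $\overline{\mathsf S_n}=\mathsf T_n$.*

This fact is known. Ref. [3] takes its version for positive operators from Ref. [2]. A one-step version is in [4, Proposition 1], and a treatment by projectors is in Ref. [14]. Appendix B gives a direct induction.

**Theorem 2** ([3, Theorem 2], with the sign condition made explicit). *Let $\Omega\in\mathsf{Herm}(\mathcal H_N)$, and let $\omega_{\max}$ be the maximum of $\langle\Omega,C\rangle$ over $C\in\mathsf{Comb}$. If $\Omega\ge0$, then*
$$
\omega_{\max}=\min_{\Gamma\in\mathsf{DualComb}}\ \min\{\lambda\in\mathbb R\mid\lambda\Gamma\ge\Omega\}=2^{D_{\max}(\Omega\|\mathsf{DualComb})}.\tag{6}
$$
*For an arbitrary Hermitian $\Omega$, and any real $c$ such that $\Omega+cI/d_{\rm in}\ge0$, one has*
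$$
\omega_{\max}+c=\min_{\Gamma\in\mathsf{DualComb}}\ \min\{\lambda\in\mathbb R\mid\lambda\Gamma\ge\Omega+cI/d_{\rm in}\}.\tag{7}
$$
*Without any shift, one has*
$$
\omega_{\max}=\inf_{\Gamma\in\mathsf T_N}\ \min\{\lambda\in\mathbb R\mid\lambda\Gamma\ge\Omega\}.\tag{8}
$$

The proof is in Appendix B.

### 4.2. The role of positivity

Ref. [3] states the first equality in (6) without assuming $\Omega\ge0$. The proof there begins by shifting $\Omega$, and so establishes (7). The shift cannot be removed in general.

**Example.** Take $N=1$ with a qubit input, and let
$$
\Omega=I_{A_1^{\rm out}}\otimes\big(2|0\rangle\langle0|-|1\rangle\langle1|\big).
$$
Every comb satisfies $\operatorname{Tr}_{A_1^{\rm out}}C=I$, so $\omega_{\max}=1$. Every dual comb has the form $I\otimes\sigma$ for a state $\sigma$. The inequality $\lambda\,I\otimes\sigma\ge\Omega$ implies $\lambda\langle0|\sigma|0\rangle\ge2$, and hence $\lambda\ge2$. The minimum over dual combs thus exceeds $\omega_{\max}$.

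## 5. Networks without a causal order

Consider $k$ laboratories with inputs $A_i^{\rm in}$ and outputs $A_i^{\rm out}$, of total dimensions $d_{\rm in}$ and $d_{\rm out}$. Let $\mathsf L$ be the linear space of Hermitian operators $D$ such that, for every $J\subseteq\{1,\dots,k\}$,
$$
\operatorname{Tr}_{A_J^{\rm out}}D=I_{A_J^{\rm in}}\otimes D_J
$$
for some operator $D_J$ on the remaining systems. The Choi operators of no-signalling channels form the set
$$
\mathsf{NoSig}_k:=\{D\in\mathsf L_+\mid\operatorname{Tr}D=d_{\rm in}\}.
$$
As in Ref. [3], a *non-causal network* is represented by a positive element of $\overline{\mathsf{NoSig}_k}$. The non-causal formula of that paper follows from the same construction.

**Corollary 1.** *For $\Omega\ge0$, the maximum of $\langle\Omega,C\rangle$ over non-causal networks equals*
$$
\min_{D\in\mathsf{NoSig}_k}\ \min\{\lambda\in\mathbb R\mid\lambda D\ge\Omega\}=2^{D_{\max}(\Omega\|\mathsf{NoSig}_k)}.
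$$

**Proof.** Take $\mathsf S=\overline{\mathsf{NoSig}_k}$. Then $I/d_{\rm in}\in\mathsf S$ and $I/d_{\rm out}\in\mathsf{NoSig}_k\subseteq\overline{\mathsf S}_+$, so Theorem 1 applies.

The space $\mathsf S$ contains $I/d_{\rm in}+H$ for every $H\in\mathsf L^\perp$. Hence every element of $\overline{\mathsf S}$ has trace $d_{\rm in}$ and is orthogonal to $\mathsf L^\perp$, that is, lies in $\mathsf L$. This gives $\overline{\mathsf S}_+=\mathsf{NoSig}_k$. Since this set is compact, the operators $Y_m/\lambda_m$ have a limit point in it, and that limit point attains the minimum. ∎

A general Hermitian $\Omega$ reduces to this case by adding $cI/d_{\rm out}$, which raises every score by $c$.

## 6. Conclusions

For a feasible program whose dual affine space contains a strictly positive operator, formula (5) gives upper bounds that converge to the optimal value. It does so for every Hermitian objective, whether or not the feasible set contains an invertible operator. For networks with a positive performance operator, the normalized operators (5) are dual combs in the causal case and no-signalling channels in the non-causal case. Their limit points are optimal, and the entropic formulas of Chiribella and Ebler follow from compactness and one derivative.

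## Appendix A. Proof of Theorem 1

**Proof of Lemma 1.** Let $\Gamma_0\in\overline{\mathsf S}$ be strictly positive, and put $d=\dim\mathcal X$. The closed sets $\mathsf K_m$ decrease with $m$, and their intersection is $\mathsf S_+$. They are bounded, because for $X\in\mathsf K_m$ the positive operator $I+mX$ has the fixed inner product $\operatorname{Tr}\Gamma_0+m$ with $\Gamma_0>0$.

Hence $X_m$ exists, and so does an $X_*\in\mathsf S_+$ with $\langle A,X_*\rangle=\omega$. Since $f_m(X_m)\ge f_m(X_*)>0$, the operator $I+mX_m$ has a strictly positive inverse $R_m$.

For any $X\in\mathsf S$, the point $X_m+t(X-X_m)$ therefore lies in $\mathsf K_m$ for all small $t$ of either sign. By maximality,
$$
0=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\ln f_m\big(X_m+t(X-X_m)\big)=m\,\langle A+R_m,\,X-X_m\rangle .
$$
So $\langle Y_m,X\rangle$ has a constant value $\lambda_m$ on $\mathsf S$. Evaluating it at $X_*$ and at $X_m$ gives
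$$
\omega\;<\;\omega+\langle R_m,X_*\rangle\;=\;\lambda_m\;=\;\langle A,X_m\rangle+\langle R_m,X_m\rangle\;\le\;\langle A,X_m\rangle+\frac dm .
$$
The first inequality holds because $R_m>0$ and $X_*\ge0$, with $X_*\ne0$ since $\langle\Gamma_0,X_*\rangle=1$. The last follows from $mR_mX_m=I-R_m$.

The sequence $(X_m)$ stays in the compact set $\mathsf K_1$, and all its limit points lie in $\mathsf S_+$. Thus $\limsup_m\langle A,X_m\rangle\le\omega$, and $\lambda_m\to\omega$. ∎

**Proof of Theorem 1.** If $X\in\mathsf S_+$, $\Gamma\in\overline{\mathsf S}$ and $\lambda\Gamma\ge A$, then $\langle A,X\rangle\le\lambda\langle\Gamma,X\rangle=\lambda$. This proves (3), and the inequality "$\le$" in (4).

Under the additional hypotheses, $\lambda_m$ tends to $\omega$ from strictly above, so $\lambda_m\neq0$ for large $m$. Then $\Gamma_m:=Y_m/\lambda_m$ belongs to $\overline{\mathsf S}$ and satisfies $\lambda_m\Gamma_m\ge A$, which gives equality in (3). If $A\ge0$, then $\lambda_m>\omega\ge0$ and $Y_m>0$. Hence $\Gamma_m\in\overline{\mathsf S}_+$, which gives (4). ∎

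## Appendix B. Proof of Theorem 2

**Proof of Lemma 2.** We use induction on $n$, the case $n=0$ being clear. Every $X'\in\mathsf S_{n-1}$ occurs in (1), as one sees by taking $X=I_{A_n^{\rm out}}\otimes I_{A_n^{\rm in}}\otimes X'/\dim\mathcal H_n^{\rm out}$. In particular, all the sets $\mathsf S_n$ are nonempty.

Let $\Gamma\in\overline{\mathsf S_n}$. Write $\Gamma=I_{A_n^{\rm out}}\otimes G+H$ with $G=\operatorname{Tr}_{A_n^{\rm out}}\Gamma/\dim\mathcal H_n^{\rm out}$, so that $\operatorname{Tr}_{A_n^{\rm out}}H=0$. Adding $H$ to an element of $\mathsf S_n$ gives another element of $\mathsf S_n$. Therefore $0=\langle\Gamma,H\rangle=\langle H,H\rangle$, and $\Gamma=I_{A_n^{\rm out}}\otimes G$.

For any Hermitian $G$, and for $X$ and $X'$ related as in (1),
$$
\langle I_{A_n^{\rm out}}\otimes G,\,X\rangle=\langle G,\,I_{A_n^{\rm in}}\otimes X'\rangle=\langle\operatorname{Tr}_{A_n^{\rm in}}G,\,X'\rangle .
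$$
So $I_{A_n^{\rm out}}\otimes G$ lies in $\overline{\mathsf S_n}$ if and only if $\operatorname{Tr}_{A_n^{\rm in}}G$ lies in $\overline{\mathsf S_{n-1}}=\mathsf T_{n-1}$. This is the condition in (2). ∎

**Proof of Theorem 2.** We have $I/d_{\rm out}\in\mathsf S_N$ and $I/d_{\rm in}\in\mathsf T_N=\overline{\mathsf S_N}$. Theorem 1 with $A=\Omega$ therefore gives (8) and, for $\Omega\ge0$, the entropic expression in (6).

For $\Omega\ge0$, the operators $\Gamma_m$ of Appendix A are dual combs. They all have trace $d_{\rm out}$, because $\langle\Gamma_m,I/d_{\rm out}\rangle=1$. A subsequence thus converges to a dual comb $\Gamma$, and $\lambda_m\Gamma_m\ge\Omega$ gives $\omega_{\max}\Gamma\ge\Omega$. Together with (3), this proves the first equality in (6), with the minimum attained.

Finally, adding $cI/d_{\rm in}$ to $\Omega$ raises the score of every comb by $c$, so (7) follows from (6). ∎

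## Appendix C. Proof of Proposition 1

We recall the argument of Refs. [1, 2]. Let $A_n'$ be a copy of $A_n^{\rm in}$, and let $|I\rangle\!\rangle_n=\sum_i|i\rangle|i\rangle$ be the unnormalized maximally entangled vector on $A_n^{\rm in}A_n'$. The Choi operator of a network is obtained by feeding $A_n'$ into step $n$, for each $n$.

Given a network, let $C^{(n)}\ge0$ be the Choi operator of its first $n$ steps with the memory discarded, and put $C^{(0)}=1$. Since step $n$ preserves the trace,
$$
\operatorname{Tr}_{A_n^{\rm out}}C^{(n)}=I_{A_n^{\rm in}}\otimes C^{(n-1)}.\tag{9}
$$
Hence $C^{(N)}\in\mathsf{Comb}$.

Conversely, a comb $C$ determines positive operators $C^{(n)}$ that satisfy (9), with $C^{(N)}=C$ and $C^{(0)}=1$. Let $|\psi_n\rangle$ purify $C^{(n)}$ on a system $M_n$ of minimal dimension. By (9), both $|\psi_{n-1}\rangle|I\rangle\!\rangle_n$ and $|\psi_n\rangle$ purify $I_{A_n^{\rm in}}\otimes C^{(n-1)}$, and the first purification is minimal. By the Schmidt decomposition, an isometry $V_n$ from $M_{n-1}A_n'$ to $A_n^{\rm out}M_n$ takes the first to the second. The network that applies $V_1,\dots,V_N$ and discards $M_N$ has Choi operator $C$.

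A dual network is the same thing as an $(N+1)$-step network with steps
$$
\mathbb C\to A_1^{\rm in},\quad A_1^{\rm out}\to A_2^{\rm in},\quad\dots,\quad A_N^{\rm out}\to\mathbb C,
$$
since the only channel with trivial output is the trace. For these steps, the constraints (9) read
$$
\operatorname{Tr}\Gamma^{(1)}=1,\qquad\operatorname{Tr}_{A_n^{\rm in}}\Gamma^{(n)}=I_{A_{n-1}^{\rm out}}\otimes\Gamma^{(n-1)}\quad(2\le n\le N),\qquad\Gamma=I_{A_N^{\rm out}}\otimes\Gamma^{(N)}.
$$
These are the constraints that define $\mathsf T_N$. ∎
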